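# Mixed symmetric duality of order four over semialgebraic cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cone constraint can be removed by writing the variable as a smooth function of free slack variables, but stationarity in these variables no longer gives a dual bound. We determine which order of derivatives restores duality. Our main theorem states that every closed convex semialgebraic cone is the image of a homogeneous quartic map which sends every fourth-order critical point, of every smooth objective, to a Karush–Kuhn–Tucker point. These maps give a pair of fourth-order multiobjective mixed symmetric dual programs. For a fixed weight and a convex–concave weighted kernel we prove weak duality. Strong and converse duality hold at optimal solutions of the weighted problems where a partial Hessian is nonsingular. Order four cannot be lowered, order three covers the same cones as order two, and no finite order covers a cone that is not semialgebraic. The least order of a closed convex cone is therefore 1, 2, 4 or infinity.

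*2020 Mathematics Subject Classification.* 90C46, 90C29, 90C26, 14P10

*Keywords.* Multiobjective programming, Mixed symmetric duality, Higher-order duality, Slack variables, Semialgebraic cones

## 1 Introduction

A dual program is useful because each of its feasible points certifies a bound on the primal optimum. In duals of Wolfe type the certificate consists of conditions on derivatives at one point. It is natural to ask what is gained by admitting derivatives of higher order, and whether the gain ever stops.

Dantzig et al. [7] introduced symmetric dual nonlinear programs, and Bazaraa and Goode [2] carried them over to convex cones. Mangasarian [18] proposed duals of second and higher order. Bector et al. [3] and Ahmad and Husain [1] studied mixed pairs, which treat one group of variables in the manner of Wolfe and another in the manner of Mond and Weir. Kailey and Gupta [14] formulated a second-order mixed pair over arbitrary cones and asked about an extension to higher order. In their strong duality theorem the vectors multiplying the Hessians vanish at the optimum, so the final certificate is again of first order.

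Higher derivatives become indispensable when slack variables are used. If $x\ge0$ is replaced by $x=u^2$, then $u=0$ is stationary for every objective, and the second derivative is what recovers the sign of the multiplier. Ding and Wright [9] studied this substitution for the orthant. Burer and Monteiro [5] and Journée et al. [13] studied it for semidefinite matrices, and Lourenço et al. [17] for symmetric cones. Levin et al. [15] gave general criteria for a given parametrization to send first- or second-order critical points to stationary points. Recently, Li and Fukuda [16] constructed slack variables for the exponential cone, where the transfer of KKT points needs additional restrictions on the multipliers.

We ask, for every order $r$, which cones have slack variables whose $r$th-order conditions can replace the Mond–Weir constraints. The answer is as follows.

| Order | Closed convex cones covered |
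|---|---|
| $r=1$ | linear subspaces |
| $r=2$ or $3$ | cones with a spectrahedral polar |
| any $r\ge4$ | semialgebraic cones |

The main result is the sufficiency of order four (Theorem 1). Neither the order nor the degree of the slack map depends on the degree or the singularities of the cone. In particular, the theorem covers cones with no semidefinite representation, which exist by Scheiderer [22]. Fernando and Ueno [10] represented many convex sets as polynomial images. Here we must also fix the degree and control every critical point.

The proof adapts two earlier ideas. Multipliers are treated as penalized variables, as in the exact augmented Lagrangians of Di Pillo and Grippo [8]. We also use the observation of Haeffele and Vidal [11] that a zero block in a sum of homogeneous blocks tests global optimality. We add a product term which excludes spurious critical points with no zero block, and then return to degree four without creating new ones.

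Section 2 contains the definitions. In Section 3 we formulate the dual pair and prove the main theorem, the duality theorems and the classification. Section 4 treats special cases, and Section 5 states the limits of the results.

## 2 Notations and preliminaries

Smooth means $C^\infty$, and zero-dimensional spaces are allowed. A *quartic map* is a map whose components are homogeneous polynomials of degree four. The positive polar of a cone $C$ is
$$C^*=\{\alpha:\alpha^Tx\ge0\text{ for all }x\in C\}.$$
A cone is *spectrahedral* if it equals $\{\alpha:A(\alpha)\succeq0\}$ for a linear map $A$ into the real symmetric matrices. A set is *semialgebraic* if it is a finite union of sets given by finitely many polynomial equations and inequalities. By the Tarski–Seidenberg theorem [4], a set defined from such conditions with quantifiers is again semialgebraic.

Let $K\subset\mathbb R^k$ be a closed convex pointed cone with nonempty interior.

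**Definition 1** [14] A feasible point of a $K$-minimization problem, with objective value $\bar L$, is *efficient* if no feasible value $L$ satisfies $\bar L-L\in K\setminus\{0\}$. For $K$-maximization the sign is reversed.

**Definition 2** (cf. [6, 15]) Let $G$ be a smooth function on a manifold. A point $u$ is *$r$-critical* for $G$ if
$$\liminf_{t\downarrow0}\ t^{-r}\big[G(\gamma(t))-G(u)\big]\ge0$$
for every smooth curve $\gamma$ with $\gamma(0)=u$.

A local minimizer is $r$-critical for all $r$, and an $(r+1)$-critical point is $r$-critical. On $\mathbb R^N$, expansion along $u+tp+t^2q+O(t^3)$ shows that 3-criticality means
$$\nabla G(u)=0,\qquad \nabla^2G(u)\succeq0,\qquad D^3G(u)[p,p,p]=0\ \text{ for } p\in\ker\nabla^2G(u).\tag{1}$$
For 4-criticality one adds, for all such $p$ and all $q$,
$$D^4G(u)[p,p,p,p]+12D^3G(u)[p,p,q]+12D^2G(u)[q,q]\ge0 .$$

**Definition 3** A *slack map* for a closed convex cone $C\subset\mathbb R^n$ is a smooth map $\varphi:\mathbb R^N\to\mathbb R^n$ with image $C$. It *has order $r$* if, for every smooth $F:\mathbb R^n\to\mathbb R$ and every $r$-critical point $u$ of $F\circ\varphi$, the point $x=\varphi(u)$ satisfies
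$$\nabla F(x)\in C^*,\qquad x^T\nabla F(x)\le0.\tag{2}$$

Conditions (2) are the Mond–Weir constraints. They say that $(x'-x)^T\nabla F(x)\ge0$ for all $x'\in C$. For $r=1,2$, having order $r$ is the property "$r\Rightarrow1$" of [15]. A map of order $r$ also has every higher order.

**Definition 4** A vector $d$ is an *$r$-velocity* of a smooth map $\Phi$ at $u$ if some smooth curve with $\gamma(0)=u$ satisfies
$$\Phi(\gamma(t))=\Phi(u)+t^rd+o(t^r).$$

We use four elementary facts.

- **(V1)** Nonnegative multiples of $r$-velocities are $r$-velocities. Every 1-velocity or 2-velocity is a 4-velocity.
- **(V2)** The sum of $r$-velocities of $\Phi$ at $u$ and of $\Phi'$ at $u'$ is an $r$-velocity of $(u,u')\mapsto\Phi(u)+\Phi'(u')$.
- **(V3)** Let $Z(\zeta)=\sum_j\zeta_j^4e_j$ for fixed vectors $e_j$. Then $\sum_j\beta_je_j$ is a 4-velocity at $\zeta$ provided $\beta_j\ge0$ whenever $\zeta_j=0$. To see this, move a zero coordinate along $\beta_j^{1/4}t$ and any other along $\zeta_j+\beta_jt^4/(4\zeta_j^3)$.
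- **(V4)** If $x-\varphi(u)$ is an $r$-velocity of a slack map $\varphi$ at $u$ for all $u$ and all $x\in C$, then $\varphi$ has order $r$. Indeed, along the corresponding curve $F\circ\varphi$ changes by $t^r(x-\varphi(u))^T\nabla F(\varphi(u))+o(t^r)$.

**Definition 5** Let $g:\mathbb R^a\to\mathbb R^b$ be polynomial. The set $V=g^{-1}(0)$ is *clean* if it is a nonempty compact smooth submanifold and $\ker Dg(z)=T_zV$ for all $z\in V$. Its components may have different dimensions. It is *quadratically clean* if in addition $\deg g\le2$.

A nonempty compact nonsingular real algebraic set is clean, with generators of its ideal as equations. If $V$ is clean and the polynomial $q$ has no zero on $V$, the graph of a rational map $p/q$ over $V$ is clean, with equations $g(z)=0$ and $q(z)y=p(z)$. The union of two disjoint clean sets is clean, with the pairwise products of their equations. Finally, a clean set becomes quadratically clean when we adjoin a coordinate and its defining equation for each multiplication used to evaluate $g$.

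The next lemma is a standard consequence of resolution of singularities.

**Lemma 1.** *Every nonempty compact semialgebraic set $B\subset\mathbb R^n$ is a linear image of a quadratically clean set.*

**Proof** By [4, Theorem 2.7.2], $B$ is a finite union of sets $\{x:p_1(x)\ge0,\dots,p_s(x)\ge0\}$. Each is a projection of the compact algebraic set $\{(x,y):y_i^2=p_i(x)\text{ for all }i\}$.

By Hironaka's theorem [12], for every irreducible real algebraic set $T$ there are a nonsingular real algebraic set $T'$ and a proper regular map $T'\to T$ whose image contains all nonsingular points of $T$. Here a regular map is a rational map whose denominator has no zero on $T'$. If $T$ is compact, so is $T'$. The singular locus has smaller dimension, so by induction $B$ is a finite union of regular images of clean sets.

Replace these sets by the graphs of their maps, so that each map is the projection on the first $n$ coordinates. Append constant coordinates to place them disjointly in one space. Then take their union and make its equations quadratic. □

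## 3 Mixed multiobjective higher-order symmetric dual programs

Let $C_1,\dots,C_4$ be closed convex cones, and put $X=C_1\times C_2$ and $Y=C_3\times C_4$. Let $f(x,y)$ be a smooth $\mathbb R^k$-valued kernel on the ambient spaces of $X$ and $Y$. Fix $\lambda\in\operatorname{int}K^*$ and $\theta\in K$ with $\lambda^T\theta=1$, and put $f_\lambda=\lambda^Tf$.

Let $\varphi$ and $\psi$ be slack maps for $C_2$ and $C_4$. Both programs below have the variables $(x_1,u,y_1,v)$, and we write
$$x=(x_1,\varphi(u)),\qquad y=(y_1,\psi(v)).$$

**Primal problem $(HP)_r$**

$$K\text{-minimize}\quad L=f(x,y)-\big[y_1^T\nabla_{y_1}f_\lambda(x,y)\big]\theta$$
subject to
$$x_1\in C_1,\quad y_1\in C_3,\quad-\nabla_{y_1}f_\lambda(x,y)\in C_3^*,\tag{3}$$
$$v\text{ is $r$-critical for }-f_\lambda\big(x,(y_1,\psi(\cdot))\big).\tag{4}$$

**Dual problem $(HD)_r$**

$$K\text{-maximize}\quad M=f(x,y)-\big[x_1^T\nabla_{x_1}f_\lambda(x,y)\big]\theta$$
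subject to
$$x_1\in C_1,\quad y_1\in C_3,\quad\nabla_{x_1}f_\lambda(x,y)\in C_1^*,\tag{5}$$
$$u\text{ is $r$-critical for }f_\lambda\big((x_1,\varphi(\cdot)),y\big).\tag{6}$$

The cones $C_2,C_4$ and their polars no longer appear in the constraints. Duality therefore depends on finding suitable slack maps.

**Theorem 1 (Quartic slack variables).** *Let $C\subset\mathbb R^n$ be a closed convex semialgebraic cone. There is a quartic map $\varphi$ from some $\mathbb R^N$ onto $C$ such that*
$$x-\varphi(u)\ \text{ is a 4-velocity of $\varphi$ at $u$, for all } u\in\mathbb R^N,\ x\in C.\tag{7}$$
*In particular, $\varphi$ has order four. If $C$ is pointed, one can also arrange that:*

*(i) $\varphi(u)\ne0$ for $u\ne0$;*

*(ii) $N=O\big(n^6(a+b)^8\big)$, with an absolute constant, whenever $C$ is the convex cone generated by $\ell(V)$, where $V\subset\mathbb R^a$ is quadratically clean with $b$ equations, $\ell$ is linear and $0\notin\ell(V)$.*

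The proof applies the following lemma twice. Suppose that $C\subset\mathbb R^n$ is pointed with nonempty interior. Choose a basis $e_1,\dots,e_n$ of $\mathbb R^n$ in $C$. Let $\Gamma\subset C$ be the cone it generates, and put $e=\sum_je_j\in\operatorname{int}\Gamma$.

**Lemma 2.** *Let $V\subset\mathbb R^a$ be quadratically clean with $b$ equations, and let $\ell$ be linear with $\ell(V)\subset C\setminus\{0\}$. There is a quartic map $P:\mathbb R^N\to C$, with $N\le(a+b+2)^2$, which vanishes only at $0$ and whose image contains $\ell(V)$. Moreover, at each $w\neq0$ one of the following holds:*

*(a) $P$ has a 4-velocity in $-\operatorname{int}\Gamma$;*

*(b) $P(w)=s\ell(z)$ for some $(s,z)\in(0,\infty)\times V$, and every 4-velocity of the map $(s,z)\mapsto s\ell(z)$ at that point is a 4-velocity of $P$ at $w$.*

**Proof** *Step 1: multipliers as variables.* Let $g$ be the equations of $V$, and let $J=Dg(z)$, which is affine in $z$. Consider points $\omega=(z,\mu,\Pi,\Pi',\sigma)$, where $\mu,\Pi,\Pi'$ are matrices of sizes $a\times b$, $a\times a$, $b\times b$, and $\sigma\in\mathbb R$. Let $W=h^{-1}(0)$ be defined by
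$$\begin{gathered}g(z)=0,\qquad \Pi=\mu J,\qquad \Pi'=J\mu,\qquad J\Pi=J,\qquad \Pi\mu=\mu,\\ \Pi=\Pi^T,\qquad \Pi'=\Pi'^T,\qquad |\omega|^2=R^2.\end{gathered}\tag{8}$$
All these equations have degree at most two.

The matrix equations say that $\mu$ is the Moore–Penrose inverse of $J$ [20]. The rank of $J$ is locally constant on $V$, so $\mu$ depends smoothly on $z\in V$. For large $R$, the set $W$ therefore consists of two disjoint smooth copies of $V$, one with $\sigma>0$ and one with $\sigma<0$. On $W$, the matrix $I-\mu J$ is the orthogonal projector onto $\ker J=T_zV$.

We check that $W$ is clean. Let $Dh(\omega)\dot\omega=0$ at a point of $W$. Then $\dot z\in T_zV$, and after subtracting a tangent vector of $W$ we may assume $\dot z=0$. The linearized equations say that $\dot\mu J$ and $J\dot\mu$ are symmetric and that
$$J\dot\mu J=0,\qquad\dot\mu=\dot\mu J\mu+\mu J\dot\mu .$$
In singular value coordinates, $J=\operatorname{diag}(\Sigma,0)$ with $\Sigma$ invertible. The first equation gives $\dot\mu_{11}=0$, and the two symmetries give $\dot\mu_{21}=0$ and $\dot\mu_{12}=0$. Thus $\dot\mu J=0$ and $J\dot\mu=0$, so $\dot\mu$, $\dot\Pi$ and $\dot\Pi'$ vanish. Finally $\sigma\dot\sigma=0$ gives $\dot\sigma=0$.

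*Step 2: estimates near $W$.* Let $\pi$ be the nearest point projection onto $V$. It is smooth near $V$, and its differential at $z\in V$ is the orthogonal projector onto $T_zV$. Put
$$q(\omega)=\ell\big(z-\mu g(z)\big),\qquad E(\omega)=q(\omega)-\ell(\pi(z)).$$
The polynomial $q$ has degree at most three. On $W$ we have $E=0$. We also have $DE=0$ there, because $Dq(\omega)\dot\omega=\ell((I-\mu J)\dot z)$. With $d=\operatorname{dist}(\omega,W)$, it follows that $E=O(d^2)$ and $DE=O(d)$. Since $W$ is clean and compact, $|h|$ lies between two positive multiples of $d$ near $W$.

For $\omega$ near $W$, let $\hat\omega$ be the point of $W$ over $\pi(z)$ with the same sign of $\sigma$, and put $\delta=\omega-\hat\omega$. The map $\omega\mapsto\hat\omega$ is a smooth retraction, so $\delta=O(d)$. From $h(\hat\omega)=0$ we get $Dh(\omega)\delta=h(\omega)+O(d^2)$, and hence $D(|h|^2)(\omega)\delta=2|h|^2+O(d^3)$. Thus there are a constant $c$ and an open neighbourhood $U$ of $W$ on which
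$$|E|\le c|h|^2,\qquad |DE(\omega)\delta|\le c|h|^2,\qquad D(|h|^2)(\omega)\delta\ge|h|^2.\tag{9}$$

Define the polynomial map $Q=q+\rho|h|^2e$, where $\rho$ is a large constant. On $U$,
$$Q(\omega)=\ell(\pi(z))+\big[E+\rho|h|^2e\big].$$
By (9), the bracket lies in $\Gamma$ for large $\rho$. As $C$ is pointed, $Q(U)\subset C\setminus\{0\}$.

The $z$-component of $\delta$ is $z-\pi(z)$, and the derivative of $\pi$ at $z$ in this direction is zero. So (9) also gives, for large $\rho$,
$$DQ(\omega)\delta=DE(\omega)\delta+\rho\big[D(|h|^2)(\omega)\delta\big]e\in\operatorname{int}\Gamma\qquad(\omega\in U\setminus W).\tag{10}$$

*Step 3: homogenization.* Let $P$ be the quartic map with $P(\tau,\tau\omega)=\tau^4Q(\omega)$. It has $a+ab+a^2+b^2+2\le(a+b+2)^2$ variables. We have $P=\tilde q+\rho|\tilde h|^2e$, where $\tilde q$ and $\tilde h$ are the homogenizations to degrees four and two. By the last equation in (8), the only zeros of $\tilde h$ are the multiples of the points $(1,\omega)$ with $\omega\in W$.

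The unit vectors that are not multiples of any $(1,\omega)$ with $\omega\in U$ form a compact set on which $\tilde h\ne0$. For large $\rho$, the map $P$ sends this set into $\operatorname{int}\Gamma$. At nonzero multiples $w$ of these vectors, Euler's identity $DP(w)(-w)=-4P(w)$ gives (a).

At $w=\tau(1,\omega)$ with $\tau\neq0$ and $\omega\in U\setminus W$, alternative (a) follows from (10), using the direction $(0,-\tau\delta)$.

If $\omega\in W$, then $P(\tau,\tau\omega)=\tau^4\ell(z)$. The map $(\tau,\omega)\mapsto(\tau^4,z)$ is a local diffeomorphism from $(\mathbb R\setminus\{0\})\times W$ onto $(0,\infty)\times V$. Curves therefore lift, which gives (b). In all three cases $P(w)\in C\setminus\{0\}$. □

**Proof of Theorem 1** Write $C=S+(C\cap S^\perp)$ with $S=C\cap(-C)$. Applying (V3) to a basis of $S$ together with its negatives gives a map satisfying (7) for $S$. By (V2), it remains to treat the pointed cone $C\cap S^\perp$. Passing to its span, we assume that $C$ is pointed with nonempty interior and that $n\ge1$.

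Call a point $u$ *good* for a smooth map $\Phi$ with values in $C$ if at least one of the following holds:

- **(A)** $x-\Phi(u)$ is a 4-velocity at $u$ for every $x\in C$;
- **(B)** some 4-velocity at $u$ lies in $-\operatorname{int}\Gamma$.

*Step 1: a quartic map onto $C$.* The cone $C$ has a compact semialgebraic base. By Lemma 1, it is generated by a set $\ell(V)$ as in (ii). Apply Lemma 2, and add $n$ copies of the resulting map in independent variables. By Carathéodory's theorem this gives a quartic map $P_0$ from $\mathbb R^{N_0}$ onto $C$. It vanishes only at $0$, and $N_0\le n(a+b+2)^2$.

*Step 2: making every point good.* Let $m=n+3$. For $u=(u_1,\dots,u_m)$ with $u_j\in\mathbb R^{N_0}$, put
$$V_1=\Big\{u:\sum_{j=1}^m|u_j|^4=1\Big\},\qquad \Psi(u)=\sum_{j=1}^mP_0(u_j)+\Big(\prod_{j=1}^m|u_j|^6\Big)e.$$
The set $V_1$ is clean, and $\Psi(V_1)\subset C\setminus\{0\}$. Points with a single nonzero block show that $\Psi(V_1)$ meets every ray of $C$. We claim that every point of $(0,\infty)\times V_1$ is good for the map $(s,u)\mapsto s\Psi(u)$.

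Suppose first that $u_j=0$ for some $j$. Given $x\in C$, choose $p$ with $P_0(p)=x/s$, and set
$$u_j(t)=tp,\qquad u_i(t)=(1-|p|^4t^4)^{1/4}u_i\ \ (i\ne j),\qquad s(t)=s\big(1+(|p|^4-1)t^4\big).$$
Then $u(t)\in V_1$, and the product term is $O(t^6)$. Hence
$$s(t)\Psi(u(t))=s\Psi(u)+t^4\big(x-s\Psi(u)\big)+O(t^6),$$
which is (A).

Suppose next that no block is zero. Since $m>n+2$, there is a nonzero $\beta\in\mathbb R^m$ with
$$\sum_j\beta_jP_0(u_j)=0,\qquad\sum_j\beta_j|u_j|^4=0,\qquad\sum_j\beta_j=0.$$
The curve $u_j(t)=(1+\beta_jt)^{1/4}u_j$ stays in $V_1$ and leaves $\sum_jP_0(u_j)$ unchanged. It multiplies the positive product term by
$$\prod_j(1+\beta_jt)^{3/2}=1-\tfrac34|\beta|^2t^2+O(t^3).$$
Thus $-e$ is a 2-velocity, and (B) holds by (V1).

*Step 3: return to degree four.* Adjoin to $V_1$ the following coordinates, in this order: the products of two coordinates of each $u_j$; the numbers $|u_j|^2,|u_j|^4,|u_j|^6$; the partial products of the $|u_j|^6$; and the components of $\Psi$. Each has degree at most two in the preceding coordinates. This identifies $V_1$ with a quadratically clean set on which $\Psi$ is linear. The set has $O(nN_0^2)$ coordinates and equations.

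Apply Lemma 2 to this set. The resulting quartic map $P$ has image $C$. Every $w\ne0$ is good for $P$, either by (a) or by (b) and Step 2. The point $w=0$ satisfies (A), because $P(tp)=t^4P(p)$.

*Step 4: conclusion.* Put
$$\varphi(w,\zeta)=P(w)+Z(\zeta),\qquad Z(\zeta)=\sum_{j=1}^n\zeta_j^4e_j.$$
This quartic map has image $C$ and vanishes only at the origin.

If $w$ satisfies (A), we add the 4-velocity $-Z(\zeta)$ of $Z$ to $x-P(w)$ and obtain (7). If $P$ has a 4-velocity $d\in-\operatorname{int}\Gamma$ at $w$, then (V1)–(V3) show that every vector of $\mathbb R_+d+\Gamma=\mathbb R^n$ is a 4-velocity of $\varphi$. So (7) holds everywhere, and $\varphi$ has order four by (V4). The number of variables is $O(n^2N_0^4)$, which gives (ii). □

Theorem 1 makes the next three theorems applicable with $r=4$ whenever $C_2$ and $C_4$ are semialgebraic. Their proofs follow classical lines [7, 23].

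**Theorem 2 (Weak duality).** *Suppose that*

*(i) $\varphi$ and $\psi$ have order $r$;*

*(ii) $f_\lambda$ is convex in $x$ and concave in $y$ on the ambient spaces.*

*If $L$ and $M$ are objective values at feasible points of $(HP)_r$ and $(HD)_r$, then $\lambda^TL\ge\lambda^TM$. In particular,*
$$L-M\notin-K\setminus\{0\}.\tag{11}$$

**Proof** Let $(x,y)$ come from the primal point and $(x',y')$ from the dual point. By (4) and (i),
$$(y_2'-y_2)^T\nabla_{y_2}f_\lambda(x,y)\le0.$$
By (3), $y_1'^T\nabla_{y_1}f_\lambda(x,y)\le0$. Concavity now gives
$$f_\lambda(x,y')\le f_\lambda(x,y)+(y'-y)^T\nabla_yf_\lambda(x,y)\le\lambda^TL.\tag{12}$$
The only property of $y'$ used here is $y'\in Y$. In the same way, (5) and (6) give $f_\lambda(x,y')\ge\lambda^TM$. Since $\lambda\in\operatorname{int}K^*$, (11) follows. □

**Theorem 3 (Strong duality).** *Assume the hypotheses of Theorem 2. Let $(\bar x_1,\bar u,\bar y_1,\bar v)$ minimize $\lambda^TL$ over the feasible set of $(HP)_r$, and let $\nabla_{yy}f_\lambda(\bar x,\bar y)$ be nonsingular. Then this point is feasible for $(HD)_r$, the two objective values are equal there, and the point is efficient for both programs.*

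**Proof** Let $\nu$ be the minimum of $\lambda^TL$. Suppose that $x\in X$ and that $y$ maximizes $f_\lambda(x,\cdot)$ on $Y$. Then any slack variables representing $(x,y)$ give a primal feasible point with $y_1^T\nabla_{y_1}f_\lambda(x,y)=0$. For every such pair we therefore have
$$f_\lambda(x,y)\ge\nu.\tag{13}$$

The function $f_\lambda(\bar x,\cdot)$ is concave with a negative definite Hessian at $\bar y$. Hence (12) improves to
$$f_\lambda(\bar x,y)\le\nu-\kappa\min\big(|y-\bar y|,|y-\bar y|^2\big)\qquad(y\in Y)$$
for some $\kappa>0$. A maximizer on $Y$ therefore exists. By (13) it can only be $\bar y$, and $f_\lambda(\bar x,\bar y)=\nu$.

Fix $x\in X$ and put $x^t=(1-t)\bar x+tx$. Let $y^t$ maximize $f_\lambda(x^t,\cdot)$ on $\{y\in Y:|y-\bar y|\le1\}$. Uniqueness gives $y^t\to\bar y$ as $t\downarrow0$. For small $t$, concavity then makes $y^t$ a maximizer on all of $Y$. By (13) and convexity,
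$$\nu\le f_\lambda(x^t,y^t)\le(1-t)\nu+tf_\lambda(x,y^t).$$
Thus $f_\lambda(x,y^t)\ge\nu$, and in the limit $f_\lambda(x,\bar y)\ge\nu$.

So $\bar x$ minimizes $f_\lambda(\cdot,\bar y)$ on $X$. This gives (5), (6) and $\bar x_1^T\nabla_{x_1}f_\lambda(\bar x,\bar y)=0$. Hence $L=M=f(\bar x,\bar y)$, and efficiency follows from Theorem 2. □

**Theorem 4 (Converse duality).** *Assume the hypotheses of Theorem 2. Let a point maximize $\lambda^TM$ over the feasible set of $(HD)_r$, and let $\nabla_{xx}f_\lambda$ be nonsingular there. Then this point is feasible for $(HP)_r$, the two objective values are equal there, and the point is efficient for both programs.*

**Proof** Apply Theorem 3 to the kernel $(y,x)\mapsto-f(x,y)$. □

It remains to show that neither the order nor the class of cones in Theorem 1 can be improved.

**Theorem 5 (Least order).** *For $r\ge1$ and closed convex cones $C_2,C_4$, the following are equivalent.*

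*(i) There are slack maps $\varphi,\psi$ such that (11) holds for all feasible points of $(HP)_r$ and $(HD)_r$, for every linear kernel $f$.*

*(ii) Both cones have slack maps of order $r$.*

*(iii) Both cones are subspaces, if $r=1$; both have spectrahedral polars, if $r=2$ or $3$; both are semialgebraic, if $r\ge4$.*

**Proof** Theorem 2 gives (ii) ⇒ (i).

(i) ⇒ (iii). By symmetry it suffices to treat $C=C_2$. Choose $u_0$ with $\varphi(u_0)=0$, and consider the kernel $f=(\alpha^Tx_2)\theta$. Every $u$ gives a primal feasible point with $L=(\alpha^T\varphi(u))\theta$. If $u_0$ is $r$-critical for $\alpha^T\varphi$, it gives a dual feasible point with $M=0$, and (11) forces $\alpha\in C^*$. Conversely, $u_0$ minimizes $\alpha^T\varphi$ whenever $\alpha\in C^*$. Hence
$$C^*=\{\alpha: u_0\text{ is $r$-critical for }\alpha^T\varphi\}.\tag{14}$$

For $r=1$ this set is a subspace, and so is $C$.

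For any $r$, the first $r$ Taylor coefficients of $\alpha^T\varphi(\gamma(t))$ are polynomials in $\alpha$ and the first $r$ derivatives of $\gamma$ at $0$. Criticality says that, for all values of these derivatives, the first nonzero coefficient, if any, is positive. By the Tarski–Seidenberg theorem, $C^*$ and $C=C^{**}$ are semialgebraic.

Statement (i) for $r=2$ implies (i) for $r=3$, so let $r=3$. Let $H(\alpha)$ be the Hessian of $\alpha^T\varphi$ at $u_0$. Take $\alpha_0$ in the relative interior of $C^*$, and put $T=\ker H(\alpha_0)$.

For $\alpha\in C^*$ and small $\varepsilon>0$ we have $0\preceq\varepsilon H(\alpha)\preceq H(\alpha_0)$. Thus $H(\alpha)$ annihilates $T$. By (1), the gradient of $\alpha^T\varphi$ at $u_0$ is zero and its cubic term vanishes on $T$. These three properties extend by linearity to all $\alpha\in\operatorname{span}C^*$.

Now let $\alpha\in\operatorname{span}C^*$ satisfy $H(\alpha)\succeq0$. For every $\varepsilon>0$, the matrix $H(\alpha+\varepsilon\alpha_0)$ is positive semidefinite with kernel exactly $T$. By (1) and (14), $\alpha+\varepsilon\alpha_0\in C^*$. Letting $\varepsilon\downarrow0$, we obtain
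$$C^*=\{\alpha\in\operatorname{span}C^*:H(\alpha)\succeq0\}.$$
This cone is spectrahedral, since linear equations can be written as diagonal blocks.

(iii) ⇒ (ii). For $r=1$ use a linear parametrization, and for $r\ge4$ use Theorem 1. For $r=2,3$ we use the factorization of [5, 13].

After parametrizing $C\cap(-C)$ linearly and passing to its orthogonal complement, we may assume that $C^*=\{\alpha:A(\alpha)\succeq0\}$ has an interior point $\alpha_0$. As above, $\ker A(\alpha_0)$ is annihilated by every $A(\alpha)$. Removing it, we may assume that $A(\alpha_0)$ is positive definite, of size $p$. The adjoint $A^*$ then maps the semidefinite cone onto a closed convex cone with polar $C^*$, that is, onto $C$.

Put $\varphi(B)=A^*(BB^T)$ for $B\in\mathbb R^{p\times2p}$. Since $\dim\ker B\ge p$, every $x\in C$ can be written as $\varphi(B')$ with $BB'^T=0$. Then
$$\varphi\big(\sqrt{1-t^2}\,B+tB'\big)=\varphi(B)+t^2\big(x-\varphi(B)\big),$$
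and (V4) applies. □

## 4 Special cases

(*i*) **First-order mixed pairs.** Under the hypotheses of Theorem 2, constraints (4) and (6) are equivalent to the corresponding Mond–Weir constraints (2). Take $f=f^1(x_1,y_1)+f^2(x_2,y_2)$ and $\theta=(1,\dots,1)^T\in K$. We then recover the pair of [14] with $\lambda$ fixed, the auxiliary vectors zero and all arguments restricted to their cones.

In the slack variables, however, the hypotheses of [14] generally fail. For quartic $\varphi$, the first three derivatives of $F\circ\varphi$ vanish at $0$. So $F\circ\varphi$ is not $\eta$-bonvex there for any $\eta$, unless $0$ minimizes $F$ on $C$.

(*ii*) **A cone that needs order four.** Let
$$C=\Big\{x\in\mathbb R^3:x_0\ge\sqrt{x_1^2+x_2^2},\ x_1\ge0\Big\}.$$
The section $\alpha_0=1$ of $C^*$ is the union of the unit disc and the half strip $\alpha_1\ge0$, $|\alpha_2|\le1$. Its extreme points $(0,\pm1)$ are not exposed. All faces of a spectrahedron are exposed [21], so the least order of $C$ is four.

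(*iii*) **The exponential cone.** This cone is not semialgebraic, since the epigraph of $\exp$ is one of its sections. Hence no smooth map onto it has finite order. This complements [16]: no choice of smooth slack variables lets criticality of a fixed order enforce the conditions on the multipliers for all objectives.

(*iv*) **Compact convex sets.** Let $B$ be a nonempty compact convex semialgebraic set. Apply Theorem 1 to the cone over $\{1\}\times B$, and write $\varphi=(\varphi_0,\varphi')$. Then $\chi=\varphi'/\varphi_0$ maps the unit sphere onto $B$.

For $x\in B$, use the target $\varphi_0(u)(1,x)$ in (7) and normalize the curve. This shows that $x-\chi(u)$ is a 4-velocity of $\chi$. Consequently, for every smooth convex $F$, each 4-critical point of $F\circ\chi$ on the sphere is a global minimizer.

(*v*) **Multiobjective 0–1 programs.** Consider a feasible program with quadratic objectives, quadratic equality constraints and binary variables. The equations $z_i^2=z_i$ make the graph of the objectives over the feasible set quadratically clean. Take $B$ in (*iv*) to be the convex hull of the outcome set. By Theorem 1(ii), the dimension of the sphere is polynomial in the numbers of variables, constraints and objectives. For every weight $\lambda$, the value of $\lambda^T\chi$ at any of its 4-critical points is the exact optimum of the weighted 0–1 program.

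## 5 Conclusions

For duals whose constraints are criticality conditions in smooth slack variables, the class of admissible cones grows at orders two and four and at no other order. Order four covers exactly the closed convex semialgebraic cones, and quartic maps suffice.

The weight $\lambda$ is fixed in the duality theorems, and we make no claim about the higher-order duals of [18] built from arbitrary auxiliary functions. The results also do not give an efficient algorithm. Testing 4-criticality includes testing nonnegativity of quartic forms, which is NP-hard [19].

For a general cone, Lemma 1 rests on resolution of singularities, and we obtain no useful bound on the number of slack variables. We leave open whether every cone given by a linear matrix inequality has a quartic slack map of order four with polynomially many variables.
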